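# The Size of Bounded Variability in Metric Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed word has variability bounded by $v/V$ if no window of $V$ time units contains more than $v$ events. The known way of saying this in Metric Temporal Logic (MTL) uses $v$ fresh propositions, which is exponential when $v$ is written in binary. How large does such a formula have to be?

We answer this question up to constant factors for MTL with future operators, measuring size by the number of distinct subformulas. Consider discrete time under the pointwise semantics, and let $v\le V/2$ and $L=\log V$. With fresh propositions, the optimal size is
$$\Theta\Big(\min\Big\{v,\ L\log\Big(2+\frac{v}{L\log L}\Big)\Big\}\Big),$$
so the exponential blow-up is avoidable. Without fresh propositions, it is $\Theta(v)$. Over dense time, with fresh propositions, it is $\Theta(v)$ under the pointwise semantics and $\Theta(\log v)$ under the continuous semantics.

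## 1 The Price of Stating a Bound

An assumption that simplifies reasoning is most useful when it is also cheap to state. *Bounded variability*, the assumption that at most $v$ events occur in any $V$ time units, makes several real-time logics easier to analyze [6, 7, 15]. It is also a common requirement in its own right, better known as a rate limit. To impose it or check it with a tool for Metric Temporal Logic (MTL), one must first write it as a formula.

Furia and Spoletini [8] meet this task when they decide, over discrete time, whether all models of a formula have variability bounded by $v/V$. They label the events cyclically with $v$ fresh propositions and keep equal labels more than $V$ apart. They observe that this formula is exponentially large, and argue that a binary counter would not help, because each counter value seems to need its own timing constraint. They then sidestep the difficulty by adding a counting modality to the logic.

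As an example, take a limit of one million requests per day, with timestamps in microseconds. The two constants have 20 and 37 bits, yet the cyclic labeling needs a million propositions. With a binary counter, we would like to compare its current value with its value one day later. But the pointwise semantics evaluates formulas only at events, and there is usually no event exactly one day later.

This paper determines how much of the blow-up is real. Over discrete time, for $v\le V/2$ and $L=\log V$, the optimal numbers of distinct subformulas are as follows.

| | $v\le L$ | $L\le v\le L\log L$ | $v\ge L^2$ |
|---|---|---|---|
| with fresh propositions | $\Theta(v)$ | $\Theta(\log V)$ | $\Theta(\log v\cdot\log V)$ |
| without | $\Theta(v)$ | $\Theta(v)$ | $\Theta(v)$ |

The good news is in the first row, which Section 5 proves together with the remaining range of $v$. Bounded variability has an encoding of polynomial size, and no new modality is needed. The row also shows a plateau: as $v$ grows from $L$ to $L\log L$, the optimal size changes only by a constant factor. The reason is that modalities with wide intervals behave like a write-once memory, which can be reused by coding.

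The second row, proved in Section 6, shows that the $v$ propositions of the cyclic labeling can be dropped at no asymptotic cost, but that nothing smaller is then possible. Section 7 turns to dense time, where the two standard semantics are exponentially far apart.

### 1.1 Related Work

MTL is due to Koymans [11], and its propositional form to Alur and Henzinger [2]. Bounded variability was used to obtain decidability by Wilke [15] and by Furia and Rossi [6], and to simplify LTL specifications by Furia and Spoletini [7]. The cyclic labeling of [7, 8] is the closest earlier work. We know of no previous pointwise encoding of size sublinear in $v$, and of no previous lower bound.

Counting modalities have mostly been studied for their expressiveness and complexity. Over continuous time, Hirshfeld and Rabinovich [9] show that they add power to the usual metric modalities, whereas Hunter, Ouaknine, and Worrell [10] express them using rational constants. Over timed words, Krishna, Madnani, and Pandya [12] eliminate them using fresh propositions, additional positions, and unary counters. Laroussinie, Meyer, and Petonnet [13] study binary counting in LTL. For the expressiveness of the pointwise and continuous semantics, see [3, 4].

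Our upper bound uses the linear write-once-memory code of Rivest and Shamir [14], and one lower bound is a fooling-set argument as in communication complexity. Succinctness lower bounds for temporal logic often count automaton states [5]. That method is of little help here, since a single MTL modality can already require $2^{\Omega(V)}$ states. We look instead for a time scale at which few intervals of the formula are effective.

## 2 Timed Words, Windows, and Variability

The time domain is $\mathbb N$ until Section 7. Logarithms are binary, $v$ and $V$ are positive integers, and $L=\log V$. Whenever $L$ appears we assume $V\ge4$. All constants hidden in asymptotic notation are absolute.

A *timed word* is an infinite sequence $\omega=(\sigma_0,t_0)(\sigma_1,t_1)\cdots$ of *events*. Each *label* $\sigma_k$ is a set of propositions, and the *timestamps* $0=t_0<t_1<\cdots$ diverge. A dummy proposition makes all labels nonempty if desired.

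For a position $k$ and $c\ge0$, let $e_c(k)$ be the last position $h$ with $t_h\le t_k+c$. We write $e(k)$ for $e_V(k)$, and call the positions $k,\dots,e(k)$ the *window* of $k$. The word has *variability bounded by $v/V$* if $t_{k+v}-t_k>V$ for all $k$, or equivalently $e(k)-k<v$ for all $k$.

## 3 MTL and the Size of Formulas

**Syntax and semantics.** Formulas are given by
$$\phi::=\top\mid p\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\,\mathsf U_J\,\phi_2,$$
where $J$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. We omit $J=[0,\infty)$. Under the *pointwise* semantics, $\phi_1\mathsf U_J\phi_2$ holds at position $k$ if $\phi_2$ holds at some $h>k$ with $t_h-t_k\in J$, and $\phi_1$ holds at all positions strictly between $k$ and $h$. A *model* satisfies the formula at position $0$.

We abbreviate $\Diamond_J\psi=\top\,\mathsf U_J\,\psi$ and $\bigcirc_J\psi=\bot\,\mathsf U_J\,\psi$. The formula $\overline\Diamond_J\psi$ is $\psi\vee\Diamond_J\psi$ if $0\in J$, and $\Diamond_J\psi$ otherwise. To *require* $\psi$ is to add the conjunct $\psi\wedge\neg\Diamond\neg\psi$.

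**Size.** The *size* of a formula is its number of distinct subformulas. Constants are not charged for; those in our constructions have $O(L)$ bits.

A *signal* is a tuple of formulas, read as a binary string at each position. Applying a Boolean circuit with $z$ gates to signals adds $O(z)$ to the size. Recall that $O(b)$ gates suffice to add, subtract, or compare $b$-bit numbers, and to count the ones among $b$ bits.

**Definition 1.** A formula *encodes* $v/V$ if the timestamp sequences of its models are exactly those with variability bounded by $v/V$. It *defines* $v/V$ if, in addition, it contains no propositions. We write $\mathrm{Enc}(v,V)$ and $\mathrm{Def}(v,V)$ for the least sizes of such formulas.

The propositions of an encoding are thus fresh labels on existing events. We can name every subformula by one more such proposition. Hence $\mathrm{Enc}$ changes only by a constant factor if we count nodes of the syntax tree instead.

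The lower bounds use a standard decomposition of until (cf. [1]).

**Lemma 2.** *At the cost of a constant factor in size, every formula can be put in a* normal form *whose only temporal operators are the untimed $\mathsf U$ and operators $\Diamond_J$, with $J$ a nonempty interval of positive integers.*

*Proof.* Let $J$ be nonempty, and let $J^-$ be the set of instants below all of $J$. Then $\phi_1\mathsf U_J\phi_2$ is equivalent to
$$\Diamond_J\phi_2\ \wedge\ (\phi_1\mathsf U\phi_2)\ \wedge\ \neg\Diamond_{J^-}\neg\big(\phi_1\wedge(\phi_1\mathsf U\phi_2)\big).$$
The until clearly implies all three conjuncts. Conversely, suppose they hold at $k$. Let $x\ge k$ be the last position with $x=k$ or $t_x-t_k\in J^-$, and let $h$ be the first $\phi_2$-position after $x$. The first conjunct gives $t_h-t_k\in J$, and the other two give $\phi_1$ between $k$ and $h$. Finally, remove $0$ from the interval of each diamond, and replace diamonds with empty intervals by $\bot$. ∎

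## 4 Reading the Far End of a Window

The instant $t_k+c$ need not carry an event. Over discrete time, we can still single out the last event up to that instant, by the gap that follows it.

**Lemma 3.** *For every $\psi$ and $0\le c\le V$, there are formulas with $O(L)$ subformulas besides those of $\psi$ such that:*

1. *$\mathrm{Last}_c\,\psi$ holds at $k$ iff $\psi$ holds at $e_c(k)$;*
2. *$\mathrm{New}\,\psi$ holds at $k$ iff $\psi$ holds at some $h$ with $e(k)<h\le e(k+1)$.*

*Proof.* Let $q=\lceil\log(c+1)\rceil$ and $I_i=(c-2^i,c]\cap\mathbb N$, so that $I_q=[0,c]$. Put
$$\mathrm{Last}_c\,\psi=\overline\Diamond_{I_0}\psi\ \vee\bigvee_{1\le i\le q}\Big(\neg\overline\Diamond_{I_{i-1}}\top\wedge\overline\Diamond_{I_i}\big(\psi\wedge\bigcirc_{>2^{i-1}}\top\big)\Big).$$
Let $i$ be least such that $t_k+I_i$ contains a timestamp. Only the $i$-th disjunct can hold. If $i=0$, it refers to $e_c(k)$ alone. If $i\ge1$, the events in $t_k+I_i$ precede $t_k+c$ by amounts in $[2^{i-1},2^i)$. The last of them, $e_c(k)$, is therefore followed by a gap longer than $2^{i-1}$, and each of the others by a gap shorter than $2^{i-1}$. This proves (1).

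For (2), take $c=V$ and put
$$\mathrm{New}\,\psi=\bigvee_{0\le i\le q}\Big(\bigcirc_{\ge2^i}\top\wedge\big(\Diamond_{(V,V+2^i]}\psi\vee\bigcirc\overline\Diamond_{I_i}\psi\big)\Big).$$
If $2^i\le t_{k+1}-t_k$, both diamonds inspect only events in $(t_k+V,t_{k+1}+V]$. For the largest such $i\le q$, they inspect all of them. Indeed, if $i<q$, this interval is shorter than $2^{i+1}$, and its events come at or after position $k+1$. If $i=q$, the second diamond inspects all of $k+1,\dots,e(k+1)$. ∎

This already eliminates binary counting. For $0\le a<b\le V$, let $\mathsf C^{\ge n}_{(a,b]}\psi$ hold at $k$ if $\psi$ holds at $n$ or more events in $(t_k+a,t_k+b]$.

**Corollary 4.** *Each such modality can be replaced by $O(L^2)$ MTL subformulas, using fresh propositions and no additional positions.*

*Proof.* Let $2^q$ be the least power of two above $V$. Require $q$ fresh propositions to count, modulo $2^q$, the $\psi$-positions up to the current one. Apply $\mathrm{Last}_b$ and $\mathrm{Last}_a$ to each bit, subtract modulo $2^q$, and compare with $n$. The result is exact because the interval contains at most $V$ events. ∎

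## 5 The Size of Encodings

**Theorem 5.** *Over discrete time under the pointwise semantics, for $1\le v\le V/2$,*
$$\mathrm{Enc}(v,V)=\Theta\Big(\min\Big\{v,\ L\log\Big(2+\frac v{L\log L}\Big)\Big\}\Big).$$

*Proof.* Lemmas 6 and 7 give the upper bound. For the lower bound we may assume that $V$ is large. Let $n=\lceil L\log L\rceil$. If $v<4(n+1)$, the stated expression is $O(\min\{v,L\})$, and Lemma 8 applies. Otherwise, apply Lemma 9 with $m=\lfloor\min\{v,V^{1/10}\}/(n+1)\rfloor$. Since $\log n=O(n/L)$, it gives size $\Omega(L\log m)$. Finally, $\log m=\Omega(\log(2+v/(L\log L)))$, because $v\le V$. ∎

In particular, the cost $O(L^2)$ in Corollary 4 is optimal in the worst case, since requiring $\neg\mathsf C^{\ge v}_{(0,V]}\top$ bounds the variability by $v/V$.

### 5.1 Upper Bounds

The first bound is the cyclic labeling of [8], written with linear size.

**Lemma 6.** $\mathrm{Enc}(v,V)=O(v)$.

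*Proof.* State that $p_0$ is the only one of $p_0,\dots,p_{v-1}$ that holds initially. For each $j$, require $p_j\Leftrightarrow\bigcirc p_{(j+1)\bmod v}$ and $p_j\Rightarrow\neg\Diamond_{(0,V]}p_j$. ∎

For larger $v$, we compute $e(k)-k$ in binary. Each bit read with $\mathrm{Last}_V$ costs $O(L)$, so we obtain as many bits as possible by cheaper means.

**Lemma 7.** *If $v>L$, then $\mathrm{Enc}(v,V)=O\big(L\log(2+v/(L\log L))\big)$.*

*Proof.* Let $E$, $R$, and $\Lambda$ be the least powers of two that are at least $v$, $L$, and $\log L$, respectively. Let $M=\max\{1,E/(R\Lambda)\}$. Divide the positions into consecutive *blocks* of $M$ positions, *groups* of $\Lambda$ blocks, and *epochs* of $E$ positions. Each epoch is a union of at most $R$ groups.

We introduce three signals made of fresh propositions.

- The *index* is $k\bmod4E$. Its top two bits are the *color* of the epoch. Deleting its lowest $\log(M\Lambda)$ bits leaves the *group number*, which has $O(\log L)$ bits.
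- The *mask* is an arbitrary string of $\Lambda$ bits that is constant on each group. A block is *marked* if its bit in the mask is set.
- The *tally* is the number, modulo $3$, of marked blocks that begin at or before $k$.

Initial conditions and requirements relating each position to the next enforce these descriptions.

**Keeping windows short.** We require:

(C1) If $k$ has color $\gamma$, no position in its window has color $\gamma+2\bmod4$.

Then $e(k)$ lies in the epoch of $k$ or in the next one, and $e(k)-k<2E$. It thus suffices to find the index of $e(k)$. Using $\mathrm{Last}_V$, we read its color and its lowest $\log M$ bits. We also read the tally at $e(k)$, and whether the block of $e(k)$ is marked.

**Reading the group number and the mask.** These have $O(\log L)$ bits in all, and are constant on groups. Split them into $O(1)$ chunks of $r=\log(4R)$ bits. For each chunk, introduce a proposition $w_y$ for every $y\in\{0,1\}^r$, and require:

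(C2) Once true, $w_y$ stays true until the end of the epoch. At each position, the chunk equals the bitwise exclusive or of all $y$ such that $w_y$ holds.

This is the code of [14], and it can be satisfied whatever the values of the chunk. Start each epoch afresh, with no $w_y$ set. On entering a group, the stored value may have to change by some $z\ne0$. The $2R$ pairs $\{y,y\oplus z\}$ are disjoint, and the earlier groups of the epoch have set at most $2(R-1)$ propositions. Hence some pair is unused, and we set both its members.

By (C1) and (C2), $w_y$ holds at $e(k)$ iff it holds at some position of the window that has the color of $e(k)$. Using $\overline\Diamond_{[0,V]}$, this takes $O(1)$ further subformulas for each $y$.

The exclusive or can be computed with $O(2^r)=O(L)$ gates. Its first bit is the parity of the inputs $w_{1y'}$, and the other bits are computed recursively from the inputs $w_{0y'}\oplus w_{1y'}$. We thus obtain the group number and the mask at $e(k)$ with size $O(L)$.

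**Finding the block.** It remains to locate the block of $e(k)$ within its group. Using $\mathrm{New}$, we impose:

(C3) For all $k$, the block of $e(k)$ is marked. If $e(k)$ has tally $\tau$, no position $h$ with $e(k)<h\le e(k+1)$ has tally $\tau+2\bmod3$. No position in the window of $0$ has tally $2$.

The tally advances by at most one at each position. Hence $e(0)$ lies in the first marked block. Moreover, $e(k+1)$ lies in the block of $e(k)$ if their tallies agree, and in the next marked block otherwise.

We can therefore maintain, in $\log\Lambda$ fresh propositions, the place $\beta_k$ of the block of $e(k)$ within its group. Initially, $\beta_0$ is the first set bit of the mask at $e(0)$. The update has three cases.

- If $e(k)$ and $e(k+1)$ have the same tally, then $\beta_{k+1}=\beta_k$.
- If they have different tallies and lie in the same group, $\beta_{k+1}$ is the next set bit of the mask after $\beta_k$.
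- Otherwise, $\beta_{k+1}$ is the first set bit of the mask at $e(k+1)$.

Group numbers suffice to tell the last two cases apart, since $e(k+1)-e(k)\le2E$.

**Conclusion.** The group number, $\beta_k$, and the lowest $\log M$ bits make up the index of $e(k)$. We finally require:

(C4) $(e(k)-k)\bmod4E<v$.

Every model has $e(k)-k<v$ for all $k$, by (C1) and (C4). Conversely, take timestamps with variability bounded by $v/V$, and mark exactly the blocks that contain some $e(k)$. Then (C1), (C3), and (C4) hold, and we have seen how to satisfy (C2).

The uses of Lemma 3 cost $O(L(1+\log M))$, and the code costs $O(L)$. Arithmetic on indices costs $O(\log v)=O(L)$, and the remaining circuits have size polynomial in $\log L$. Since $M\le\max\{1,2v/(L\log L)\}$, the bound follows. ∎

### 5.2 Lower Bounds

Let $\phi$ be an encoding of $v/V$ in normal form, of size $s$, where $v\le V/2$. We assume that $V$ is large and that $s\le V^{1/10}$; otherwise both bounds below are trivial. Sums over $J$ range over the subformulas $\Diamond_J\psi$ of $\phi$, and $|J|\le\infty$ is the number of integers in $J$.

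Consider events spaced about $g$ apart. An interval much narrower than $g$ rarely hits an event, and one much wider than $g$ can distinguish few of them. We measure how well $J$ fits $g$ by
$$\kappa_g(J)=\sqrt{\min\{|J|/g,\ g/|J|\}}.$$
For each $J$, the sum of $\kappa_g(J)$ over all powers of two $g$ is $O(1)$. There are $\Omega(L)$ powers of two in $[V^{1/3},V^{2/3}]$, so we can fix one of them such that
$$\sum_J\kappa_g(J)=O(s/L).\tag{1}$$

Given $n$ with $n+1\le V^{1/10}$, let $z=(n+1)g$. Our words have events in four places.

- The *left zone* is $[0,z)$.
- The *right zone* is $[V,V+z)$.
- The *padding* uses instants $t\in[z,V)$ such that each $t+J$ either contains the right zone or is disjoint from it. Each $J$ excludes at most $2z$ instants, so at least $V-(2s+1)z\ge V/2\ge v$ remain.
- The *tail* has events at $K,2K,\dots$, where $K$ exceeds $3V$ plus every finite constant of $\phi$. For $t<2V$, each $t+J$ contains the whole tail or none of it.

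**Lemma 8.** $s=\Omega(\min\{v,L\})$.

*Proof.* Assume $v\ge2$, and let $n=\min\{v-1,\lfloor L\rfloor\}$. For $0\le j\le n$, place events at $jg$ and at $u_j=V+jg+\theta_j$, where the $\theta_j$ are independent and uniform in $\{1,\dots,g/2\}$. Add $v-n-1$ padding events and the tail.

For $j\le n$ we have $t_{j+v}-t_j=V+\theta_j$, and for $j>n$ position $j+v$ lies in the tail. The variability is therefore bounded by $v/V$, and some labeling yields a model $\omega$.

For $1\le j\le n$, let $\omega_j$ be obtained by moving the event at $u_j$ to $u'_j=u_j-g/2$, with its label. The order of events is unchanged, but now $t_{j+v}-t_j\le V$, so $\omega_j$ is not a model.

Take a minimal subformula whose truth value differs between $\omega$ and $\omega_j$ at some position. It has the form $\Diamond_J\psi$, where $\psi$ holds at the same positions in both words. We say that it *detects* $j$, and we bound the number of indices that each subformula detects.

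**Narrow intervals: $|J|\le g$.** Detection requires another event whose distance from exactly one of $u_j,u'_j$ lies in $J$. By construction, this event is in neither the padding nor the tail. Fix all $\theta_i$ with $i\ne j$. The two zones have $O(1)$ events in any interval of length $g$, so only $O(1)$ events are candidates. Each of them works for $O(|J|)$ values of $\theta_j$. The expected number of detected indices is thus $O(n|J|/g)$.

**Wide intervals: $|J|>g$.** Let $P$ be the set of timestamps at which $\psi$ holds in $\omega$, and let $F=\bigcup_{p\in P}(p-J)\subseteq\mathbb Z$. Then $\Diamond_J\psi$ holds at an event iff its timestamp is in $F$.

Cut the right zone into $O(1+ng/|J|)$ pieces of at most $|J|$ consecutive instants. If $u_j\notin P$, the move does not change $F$. Nor does it if $u_j$ lies strictly between two elements $p,p'$ of $P$ in its piece, because $(p-J)\cup(p'-J)$ then covers both $u_j-J$ and $u'_j-J$. So the move changes $F$ for at most two indices per piece.

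If $F$ is unchanged, detection requires that exactly one of $u_j,u'_j$ belong to $F$. Then $[u'_j,u_j)$ contains a *boundary*, that is, an instant $t$ such that exactly one of $t,t+1$ is in $F$. Every maximal interval of $F$ has at least $|J|$ elements, so each piece contains at most two boundaries. The intervals $[u'_j,u_j)$ are pairwise disjoint. In all, $O(1+ng/|J|)$ indices are detected.

Every index is detected by some subformula. Taking expectations and using (1),
$$n=O\Big(\sum_J\big(1+n\,\kappa_g(J)\big)\Big)=O(s+ns/L).$$
Hence $s=\Omega(\min\{n,L\})$. ∎

The second bound replaces single events by clusters, whose sizes must be communicated from the right zone to the left.

**Lemma 9.** *If $n,m\ge2$ and $(n+1)m\le\min\{v,V^{1/10}\}$, then*
$$n\log m=O\big(s\,(\log n+n/L)\big).$$

*Proof.* Call an integer $\theta\in[g/4,g/2)$ *clean* if no finite endpoint of any $J$ is within distance $2m$ of $V+\theta+g\mathbb Z$. At most $2s(4m+1)\le g/8$ values are not clean, so at least $g/8$ are. Fix a clean $\theta$ for now.

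**A fooling set.** For $x=(x_1,\dots,x_n)\in\{0,\dots,m-1\}^n$, put $x_0=x_{n+1}=0$. For $0\le i\le n$, let $a_i=m+x_{i+1}-x_i$, so that $1\le a_i<2m$.

- The sequence $A_x$ has, for each $i$, a *cluster* of $a_i$ consecutive instants starting at $ig$. These are followed by a fixed padding of $v-(n+1)m$ instants.
- The sequence $B_x$ has the same clusters shifted by $V+\theta$, followed by the tail.

Since $A_x$ has exactly $v$ events, in $A_xB_x$ either $t_{k+v}=t_k+V+\theta$ or position $k+v$ is in the tail. Its variability is thus bounded by $v/V$. Label $A_x$ and $B_x$ so that $A_xB_x$ is a model.

Suppose that $y_i>x_i$ for some $i$. In $A_xB_y$, the event at time $ig$ has position $k=im+x_i$. The right clusters $0,\dots,i-1$ contain $im+y_i>k$ events, so position $k+v$ belongs to one of them. Hence $t_{k+v}\le V+ig$, and $A_xB_y$ is not a model. Therefore, for $x\ne y$, the words $A_xB_y$ and $A_yB_x$ are not both models.

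**Messages.** Truth values inside $B_x$ do not depend on the events before it. Let
$$D_J=\{d\in\mathbb Z: V+dg+\theta\in J\},$$
which is an interval of integers. As $\theta$ is clean, the distance from an event of left cluster $i$ to an event of right cluster $j$ lies in $J$ iff $j-i\in D_J$. The *message* of $B_x$ consists of:

1. the truth values of all subformulas at its first event;
2. for each $\Diamond_J\psi$, whether $\psi$ holds somewhere in the right zone, and whether it holds somewhere in the tail;
3. for each $\Diamond_J\psi$, the set $Y$ of those $i\in\{0,\dots,n\}$ such that $\psi$ holds somewhere in a right cluster $j$ with $j-i\in D_J$.

By induction on subformulas, the truth values on $A_y$ in $A_yB_x$ depend only on $A_y$ and the message of $B_x$. Item 1 handles the untimed until. Item 2 handles diamonds evaluated in the padding, and witnesses in the tail. Item 3 handles the remaining diamonds.

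If $B_x$ and $B_y$ had the same message, both $A_xB_y$ and $A_yB_x$ would be models. Hence there are $m^n$ distinct messages.

**Counting messages.** Items 1 and 2 take at most $3s$ bits. For item 3, let $d=|D_J|$. If $d=0$, then $Y$ is empty. Otherwise, $Y$ is a union of intervals of length $d$, restricted to $\{0,\dots,n\}$. Within any $d$ or fewer consecutive indices, it is the union of a prefix and a suffix. So $Y$ can be described with
$$O\Big(\log n+\frac{n\log(1+d)}{d}\Big)=O\big(\log n+n/\sqrt d\big)$$
bits, where the second term vanishes for $d=\infty$.

Now average over clean $\theta$. If $|J|\le g$, then $d\le1$, and $d=1$ with probability at most $8|J|/g$. If $|J|>g$, then $d\ge|J|/(2g)$. In both cases the expected number of bits is $O(\log n+n\,\kappa_g(J))$. By (1), $n\log m=O(s\log n+ns/L)$. ∎

## 6 Bounded Variability without Fresh Propositions

Without fresh propositions, a formula cannot number the events. This rules out the savings of Section 5, but it does not raise the cost above that of the cyclic labeling.

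**Theorem 10.** *Over discrete time under the pointwise semantics, $\mathrm{Def}(v,V)=\Theta(v)$ for $1\le v\le V/2$.*

*Proof.* Combine Lemmas 11 and 12. ∎

**Lemma 11.** $\mathrm{Def}(v,V)=O(v)$ *for $v\le V$.*

*Proof.* We count events by repeatedly pairing them off. For a set $P$ of positions, let $N_P(k)$ be the number of its elements with timestamps in $(t_k,t_k+V]$. Call $P$ *$u$-sparse* if every closed time interval of length $V$ contains at most $u$ of its elements.

**One round.** Let $P$ be defined by a formula $\pi$, let $1\le u\le V$, and let $\delta=\lfloor V/u\rfloor$. Put
$$\rho_0=\pi\wedge\neg\Diamond_{(0,\delta]}\pi,\qquad\rho_{j+1}=\pi\wedge(\neg\pi\ \mathsf U_{(0,\delta]}\ \rho_j).$$
An element satisfying $\rho_j$ has *rank* $j$, and elements of rank $0$ are *ends*. The *check* of the round requires every element of $P$ to have a rank below $u$. If $P$ is $u$-sparse, the check holds, since otherwise $u+1$ elements would lie within time $u\delta\le V$.

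Assume the check holds, and let $P'$ be the set of elements of odd rank. No two of them are consecutive in $P$. Hence $P'$ is $\lceil u/2\rceil$-sparse if $P$ is $u$-sparse. Also, $P'$ is empty if $u=1$.

For any position $k$, let $f(k)=1$ if the first element of $P$ after $k$ exists and has even rank, and $f(k)=0$ otherwise. One until expresses $f$ in terms of the ranks. Let $p_1<\dots<p_N$ be the elements counted by $N=N_P(k)$, and let $p_0=k$. Exactly $\sum_{i=0}^{N-1}f(p_i)$ of these $N$ elements have even rank. An element of $P$ that is not an end has $f=1$ iff it belongs to $P'$. Therefore
$$N_P(k)=2N_{P'}(k)+H(k)+f(p_0)-f(p_N),\tag{2}$$
where $H(k)$ counts the ends with $f=1$ among $p_1,\dots,p_N$.

Partition $(0,V]$ into at most $2u$ intervals $(a,b]$ of length at most $\delta$, the last being $I=(V-\delta,V]$. Shifted by $t_k$, each contains at most one end. Hence $H(k)$ is a sum of at most $2u$ bits, each given by a diamond.

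To obtain $f(p_N)$, we distinguish three cases.

- If $N=0$, then $f(p_N)=f(k)$.
- If $t_k+I$ contains elements of $P$, their ranks decrease in steps of one. So $f(p_N)$ is the value of $\bigvee_{j<u}\big(\Diamond_I(\rho_j\wedge f)\wedge\neg\Diamond_I\rho_{j-1}\big)$, where $\rho_{-1}=\bot$.
- Otherwise, $p_N$ is an end. We read $f(p_N)$ from the last interval of the partition that contains an end.

Apart from $N_{P'}$, the right side of (2) thus costs $O(u)$.

**Iteration.** Start with all positions and $u=v$. Repeatedly replace $(P,u)$ by $(P',\lceil u/2\rceil)$, stopping after the round with $u=1$. Require all the checks, use (2) to compute the count for the set of all positions, and require it to be less than $v$.

If all checks hold, the computed count is $e(k)-k$, so every model has variability bounded by $v/V$. Conversely, under this bound each $P$ is $u$-sparse, so all checks hold and the formula is satisfied.

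By (2), the numbers in a round have $O(\log(2u))$ bits. Each round therefore costs $O(u)$, and the values of $u$ sum to $O(v)$. ∎

**Lemma 12.** $\mathrm{Def}(v,V)=\Omega(v)$ *for $v\le V/2$.*

*Proof.* Suppose that $\phi$ is in normal form, defines $v/V$, and has size $s\le v/42$. Let $g=\lfloor V/v\rfloor+1$, so that $vg>V$ and $3\le g\le3V/(2v)$. We build two words that end in a progression of step $g$, and that differ only in where the progression starts.

Call $c\ge0$ *bad* if the largest element of some bounded interval $J$ of $\phi$ lies in $[V-(c+1)g,\ V-(c-1)g)$, and *good* otherwise. At most $2s$ indices are bad.

There is a $j\le4s$ such that, for every $i\ge0$, at least half of $j,\dots,j+i$ are good. To find it, start from $0$ and repeatedly skip an initial segment in which most indices are bad. The skipped segments have total length at most $4s$.

Let $x=V-jg$. Let the *prefix* consist of the first $v-j$ instants of the form $ig$ or $ig+1$, with $i\ge0$ and $j+i$ good. By the choice of $j$, it starts at $0$, and its timestamps satisfy $t_k<(k+1)g$. They are all less than
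$$(v/2+1+2s)\,g\le V-4sg\le x.$$
Let $\omega$ continue the prefix with $x+g,x+2g,\dots$, and let $\omega'$ continue it with $x,x+g,\dots$.

In $\omega$, we have $t_{k+v}=V+(k+1)g>t_k+V$ for $k$ in the prefix, and $t_{k+v}-t_k=vg>V$ afterwards. In $\omega'$, we have $t_v=x+jg=V$. So $\omega$ is a model and $\omega'$ is not.

However, $\phi$ has no propositions, so each subformula has one and the same truth value at all positions of both progressions. We show by induction on subformulas that the two words also agree on the prefix. Boolean operators and the untimed until are immediate.

A formula $\Diamond_J\psi$ can differ at a prefix instant $t\in\{ig,ig+1\}$ only if $t+J$ contains $x$ but not $x+g$. The largest element of $J$ then lies in $[x-t,x-t+g)$. This makes $j+i$ bad, contrary to the choice of $t$. Hence the two words agree on $\phi$, a contradiction. ∎

## 7 Discussion: Dense Time

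Now let timestamps be real, while interval endpoints remain integers. Besides the pointwise semantics, there is the *continuous* semantics. It evaluates formulas at all real instants, lets until range over them, and makes propositions false between events. Labels are nonempty, so the disjunction $\alpha$ of all propositions holds exactly at events. We now read $\bigcirc\psi$ as $\neg\alpha\ \mathsf U\ (\alpha\wedge\psi)$.

**Theorem 13.** *Over dense time, for integers $v\ge2$ and $V\ge1$, the least size of an encoding of $v/V$ is $\Theta(v)$ under the pointwise semantics and $\Theta(\log v)$ under the continuous semantics.*

*Proof.* **Pointwise semantics.** The formula of Lemma 6 still works. Conversely, multiply all constants of an encoding by a positive integer $D$. On integer timestamps, the result encodes $v/(DV)$. For large $D$ we have $v\le\log(DV)$ and $v\le DV/2$, so Theorem 5 gives size $\Omega(v)$.

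**Continuous semantics, upper bound.** From Lemma 7, keep only the index and (C1), imposed at events. Applying $\Diamond_{[V,V]}\bigcirc$ to each bit reads the index of $e(k)+1$ at constant cost per bit. At each event, require $(e(k)+1-k)\bmod4E\le v$. The size is $O(\log v)$.

**Continuous semantics, lower bound.** Consider an encoding of size $s$. Take a model with $v$ events in $[0,1)$, followed by events at the positive multiples of $V+2$. By induction, each subformula is constant on every interval $(i,i+1)$ with $i\ge1$. Its values on $[1,\infty)$ do not depend on the events before time $1$.

At an instant $t\in[0,1)$, a formula $\phi_1\mathsf U_J\phi_2$ can hold in two ways.

- It has a witness before time $1$. This means that $(0,1)\subseteq J$ and that the untimed until has a witness before time $1$.
- It has a witness at time $1$ or later. This means that $\phi_1$ holds throughout $(t,1)$, together with a condition on $[1,\infty)$ that depends on $t$ only through whether $t=0$.

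Define the *state* of an event in $[0,1)$ to consist of the truth values of all subformulas and, for each until, of these two untimed statements about $(t,1)$. There are at most $2^{3s}$ states.

Between two consecutive events in $[0,1)$, all these truth values are constant and are determined by the state of the later event. The state of the earlier event is then determined by that state, its own label, and whether it occurs at time $0$. None of this depends on the exact timestamps.

If $v-1>2^{3s}$, two events in $(0,1)$ have the same state. Repeat the sequence of labels from the first up to, but excluding, the second, keeping all these events inside $(0,1)$. The state at time $0$ is unchanged. We obtain a model with more than $v$ events in $[0,V]$, which is impossible. Hence $s=\Omega(\log v)$. ∎

## 8 Conclusions

Whether bounded variability is expensive to state depends on two abilities: numbering the events, and finding the event at the far end of a window. Fresh propositions provide the first. The second costs a constant per bit under the continuous semantics, and $O(\log V)$ per bit under the pointwise semantics over discrete time. In these two settings plain MTL states rate limits with polynomial size. Under the pointwise semantics, the blow-up observed in [8] becomes unavoidable if we give up either fresh propositions or discreteness.

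We have not treated past operators, nor tight discrete-time bounds for $v>V/2$. Lemma 12 depends on the fact that an event in a progression cannot see where the progression began, and we do not know whether it survives the addition of past operators.
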